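# Almost sure consensus under rational piecewise affine protocols with random switching: decidable with one jump, undecidable with two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the protocol $\dot x=-L(t)g(x)$, where $g$ is strictly increasing and piecewise Lipschitz with finitely many jumps. The topology switches among finitely many weighted directed graphs, with independent and identically distributed graphs and durations. We ask whether, almost surely, all Filippov solutions from all initial values reach consensus. Without jumps, the criterion is the usual spanning tree in expectation. With one jump, we give necessary and sufficient conditions that do not involve the weights. They can be tested in polynomial time if the durations can be arbitrarily short, and the problem is PSPACE-complete if there is a dwell time. Our main result is that, for every piecewise affine $g$ with rational data and at least two jumps, and for every law of the durations, the problem is undecidable. This holds even when the graphs are fixed and only their rational weights vary. For such a $g$ with one jump, consensus from a prescribed initial value is also undecidable.

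**Key words:** multiagent systems, consensus, discontinuous, switching, almost sure, undecidability

## 1 Introduction

A basic aim of consensus theory is to tell from the interaction graphs whether a group of agents will agree. For the linear protocol $\dot x=-L(t)x$, uniform joint connectivity is sufficient (Moreau, 2004), and this extends to Lipschitz nonlinear couplings (Lin, Francis, & Maggiore, 2007). Under independent and identically distributed (i.i.d.) switching, linear averaging reaches consensus almost surely exactly when the expected graph has a spanning tree (Tahbaz-Salehi & Jadbabaie, 2008).

Liu, Lu, & Chen (2013) studied the discontinuous protocol
$$
\dot x_i=-\sum_{j=1}^n l^k_{ij}\,g(x_j),\qquad t\in[t_k,t_{k+1}),\tag{1}
$$
where $g$ is strictly increasing and may jump. On a fixed graph they showed that a spanning tree is necessary and sufficient. Wei, Yi, Sandberg, & Johansson (2019) treated more general nonlinearities on fixed graphs. For random switching, Liu, Lu, & Chen proved a sufficient condition, which requires scrambling graphs to occur infinitely often. It says nothing when every individual graph is disconnected. Frasca (2012) considered (1) on time-varying graphs with a quantizer in place of $g$; see Remark 1.

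The natural next step would be a necessary and sufficient condition for (1), checkable from the given graphs and weights. For linear averaging such conditions exist even with arbitrary stochastic matrices. Almost sure consensus can be tested in polynomial time (Chevalier, Hendrickx, & Jungers, 2015), and consensus under all switching sequences is decidable, although NP-hard (Blondel & Olshevsky, 2014).

In this paper, we determine when such a condition exists for (1). Fix a piecewise Lipschitz $g$ and the law of the durations. The input is a finite family of graphs with rational weights, and the question is whether i.i.d. switching gives almost sure consensus from all initial values.

| Jumps of $g$ | Durations | Deciding consensus |
|---|---|---|
| none | any law | polynomial time |
| one | no dwell time | polynomial time |
| one | positive dwell time | PSPACE-complete |
| two or more, $g$ rational and affine on each side of its jumps | any law | **undecidable** |

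The first row is essentially classical. The second and third come from explicit criteria. The last row is the main result. It holds for each such $g$ separately, so the table is a complete classification for rational piecewise affine protocols with finitely many pieces. Beyond one jump, no computable condition on the weighted graphs is both necessary and sufficient.

Undecidability is known for the stability of saturated linear systems (Blondel, Bournez, Koiran, & Tsitsiklis, 2001) and for the uniform stability of continuous-time switched linear systems (arXiv:2612.44214). System (1) is much more constrained: all agents use the same increasing scalar function, all couplings are attractive, and the range of the states never grows.

Our arithmetic step uses the method of Richardson (1968), with $\pi$ eliminated as in Laczkovich (2003). Ouaknine, Pouly, Sousa-Pinto, & Worrell (2019) earlier encoded Diophantine equations in products of matrix exponentials. The new part is a network that turns one sign test on such a product into consensus for every initial value and every Filippov solution.

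Section 2 collects the tools. Section 3 states the results, Section 4 applies them to blinking networks, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Algebraic graph theory

Let $V=\{1,\dots,n\}$. A weighted directed graph has an edge $j\to i$ when $w_{ij}>0$, $i\ne j$. Its Laplacian has entries $l_{ij}=-w_{ij}$ and $l_{ii}=\sum_jw_{ij}$. We identify a graph with its Laplacian.

A set of vertices is *closed* if no edge enters it. A *source component* is a closed strongly connected component. Every nonempty closed set contains a source component. A graph has a spanning tree exactly when it has only one source component, whose vertices are the *roots*.

For a graph $L$ and $S\subseteq V$, define:

- $\Phi_L(S)$, the set of vertices reachable from a source component of $L$ contained in $S$;
- $\Psi_L(S)$, the set of vertices reachable from such a component by a path lying in $S$.

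Paths of length zero are allowed. Both maps are monotone, and $\Psi_L(S)\subseteq S$.

### 2.2 Nonsmooth analysis

**Assumption 1.** The function $g:\mathbb R\to\mathbb R$ is strictly increasing, has finitely many jumps, and is Lipschitz on every bounded interval that contains no jump.

Put $G(s)=[g(s^-),g(s^+)]$. A *solution* of (1) is a Filippov solution, that is, an absolutely continuous $x$ such that, almost everywhere,
$$
\dot x_i=\sum_jw_{ij}(\gamma_j-\gamma_i),\qquad\gamma_j(t)\in G(x_j(t)),\tag{2}
$$
with measurable $\gamma$ and the weights of the current graph. Solutions exist, and uniform limits of solutions are solutions (Filippov, 1988, §7). They need not be unique.

For $m<M$, Assumption 1 gives a constant $C$ such that
$$
g(M^-)-C(M-s)\le\gamma\le g(m^+)+C(s-m)\quad\text{for } s\in[m,M],\ \gamma\in G(s).\tag{3}
$$
The *reflection* $x\mapsto-x$, $g\mapsto-g(-\,\cdot)$ preserves the form of (1). It turns statements about maxima into statements about minima.

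**Lemma 1** (Liu, Lu, & Chen, 2013). Along every solution, $\max_ix_i$ is nonincreasing and $\min_ix_i$ is nondecreasing. Solutions therefore exist for all $t\ge0$.

A closed set is a network in its own right, so Lemma 1 applies to it too.

**Lemma 2.** Let $x$ be a solution on $[0,T]$, $T>0$, for a fixed graph $L$, with all $x_i\le M$. Put $S(t)=\{i:x_i(t)=M\}$.

(a) Each vertex of $S(T)$ is reachable, inside $S(T)$, from a source component on which $x\equiv M$ throughout $[0,T]$. In particular, $S(T)=\Psi_L(S(T))$ and $S(T)\subseteq\Phi_L(S(0))$.

(b) If $g$ is continuous at $M$, then $S(T)$ is closed and $S(T)\subseteq S(0)$.

**Proof:** (a) Let $K$ be a source component of the subgraph induced on $S(T)$. Let $\xi$ be a positive left null vector of the Laplacian of the subgraph induced on $K$. Then
$$
\frac d{dt}\sum_{i\in K}\xi_ix_i=\sum_{i\in K}\sum_{j\notin K}\xi_iw_{ij}(\gamma_j-\gamma_i).
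$$
An edge $j\to i$ entering $K$ starts outside $S(T)$, so $\gamma_j<\gamma_i$ near $T$. If there were such an edge, the weighted sum would decrease strictly near $T$. This is impossible, because it takes its largest possible value at $T$. Hence $K$ is a source component of $L$. The sum is then constant, so $x\equiv M$ on $K$.

(b) By (3), $y_i=M-x_i\geq 0$ satisfies
$$
\dot y_i\ge-Cl_{ii}y_i+\sum_jw_{ij}\big(g(M)-\gamma_j\big),
$$
and each term of the sum is nonnegative. Thus $y_i(T)=0$ forces $y_i\equiv0$. It also forces $\gamma_j=g(M)$ almost everywhere, hence $x_j\equiv M$, for every edge $j\to i$. $\square$

### 2.3 Probability theory

**Assumption 2.** The graphs $L^k$ are i.i.d. in a finite family $\mathcal F$, each member having positive probability. The durations $t_{k+1}-t_k$ are i.i.d. with a law $\mu$ on $(0,\infty)$, and are independent of the graphs.

There is a *dwell time* if $\inf\operatorname{supp}\mu>0$. The *union graph* contains all edges of all members of $\mathcal F$. It is the graph of $\mathbb E L^k$.

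**Definition 1.** The family $\mathcal F$ *achieves consensus almost surely* if, with probability one, every solution from every initial value satisfies $\max_ix_i(t)-\min_ix_i(t)\to0$.

A *word* is a finite switching signal whose *letters* are graphs in $\mathcal F$ with positive durations in $\operatorname{supp}\mu$. A solution along a word is *$(m,M)$-stalled* if $\min_ix_i\equiv m$ and $\max_ix_i\equiv M$. The stalled solutions along a given word are uniformly Lipschitz and form a compact set.

**Lemma 3.** With probability one, every solution $x$ has the following property. If $m=\lim\min_ix_i$ and $M=\lim\max_ix_i$, then every word carries an $(m,M)$-stalled solution that is a uniform limit of time shifts of $x$.

Consequently, $\mathcal F$ achieves consensus almost surely if, for all $m<M$, some word carries no $(m,M)$-stalled solution.

**Proof:** Consider finite lists of pairs, each consisting of a graph in $\mathcal F$ and an open interval with rational endpoints that meets $\operatorname{supp}\mu$. There are countably many lists. By the second Borel–Cantelli lemma, applied to disjoint blocks, almost surely each list is realized infinitely often. Also $t_k\to\infty$ almost surely.

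Fix such a signal, a solution and a word. The graphs of the word occur consecutively from times $t_{k_j}\to\infty$, with durations converging to those of the word. The shifts $x(t_{k_j}+\cdot)$ are bounded and uniformly Lipschitz, so a subsequence converges uniformly. The limit solves (2) inside each letter, and it is $(m,M)$-stalled. $\square$

## 3 Consensus analysis

Assumptions 1 and 2 are in force from now on. A spanning tree in the union graph is always necessary. Otherwise the union has two source components, and by Lemma 1 they can hold two different values forever.

### 3.1 Protocols with at most one jump

**Theorem 1.** Suppose that the union graph has a spanning tree, with root set $\mathcal R$.

(i) If $g$ has no jump, $\mathcal F$ achieves consensus almost surely.

(ii) Suppose $g$ has exactly one jump and there is no dwell time. Then $\mathcal F$ achieves consensus almost surely if and only if no nonempty $S\subseteq V\setminus\mathcal R$ satisfies $\Psi_L(S)=S$ for all $L\in\mathcal F$.

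(iii) Suppose $g$ has exactly one jump and there is a dwell time. Then $\mathcal F$ achieves consensus almost surely if and only if some finite composition of the maps $\Phi_L$, $L\in\mathcal F$, sends $V\setminus\mathcal R$ to the empty set.

**Proof:** See Appendix A.

**Theorem 2.** Fix $g$ and $\mu$. Deciding whether a given family $\mathcal F$ achieves consensus almost surely takes polynomial time in cases (i) and (ii). In case (iii) it is PSPACE-complete, even if all weights equal $1$.

**Proof:** See Appendix B.

**Example 1.** Take the function used by Liu, Lu, & Chen: $g(s)=s$ for $s<0$ and $g(s)=s+1$ for $s>0$. Use unit weights. Let $L_1$ have edges $1\to2$ and $3\to2$, and let $L_2$ have edges $2\leftrightarrow3$. The union has a spanning tree.

Start from $x_1=-1/2$, $x_2\ge0$, $x_3>0$. Under $L_1$, agent 2 cannot become negative, since $\dot x_2=-1/2+g(x_3)-2\gamma_2>0$ when $x_2<0$. Under $L_2$, both agents stay nonnegative, and $x_3$ stays positive by Lemma 2(a) applied to their minimum. So no solution reaches consensus, whatever the switching. The influence of agent 1 is absorbed at the jump and never reaches agent 3.

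**Remark 1.** On the same two graphs, replace $g$ by rounding to the nearest integer. The constant state $(0,\frac12,1)$ solves (2), with $\gamma_2=\frac12$ under $L_1$ and $\gamma_2=1$ under $L_2$. Theorem 1 of Frasca (2012), as stated in arXiv:1107.3979, asserts quantized consensus whenever the persistent edges contain a spanning tree. This example shows that it needs a further hypothesis.

**Example 2.** On the vertices $o,1,2,3$, let $L_1$ be $o\to1$, let $L_2$ be $3\to1\to2$, and let $L_3$ be $2\to3$. The maps $\Psi_{L_1},\Psi_{L_2},\Psi_{L_3}$ send $\{1,2,3\}$ successively to $\{2,3\}$, $\{3\}$ and $\emptyset$. However, $\Phi_{L_k}(\{2,3\})\supseteq\{2,3\}$ for each $k$. With one jump, the network therefore achieves consensus almost surely for durations uniform on $(0,1)$. It fails to do so for durations uniform on $(\tau,1)$, however small $\tau>0$ is.

### 3.2 Protocols with two or more jumps

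**Assumption 3.** The jump points of $g$ and the one-sided limits there are rational. On some interval on each side of each jump, $g$ is affine with rational slope.

This covers every piecewise affine $g$ with finitely many pieces and rational data. An example is $g(s)=s$ on $(-1,1)$ and $g(s)=s+\operatorname{sign}s$ for $|s|>1$.

**Theorem 3.** Let $g$ have at least two jumps and satisfy Assumption 3. There are a fixed finite list of directed graphs and an algorithm that assigns to each $\alpha\in\mathbb N$ positive rational weights on their edges, giving a family $\mathcal F_\alpha$. For a certain nonrecursive set $\mathcal H\subset\mathbb N$, the following hold.

(i) If $\alpha\in\mathcal H$, then $\mathcal F_\alpha$ achieves consensus almost surely, for every law $\mu$.

(ii) If $\alpha\notin\mathcal H$, there is a rational initial value from which, for every switching signal, the solution is unique and does not reach consensus.

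In particular, for every $\mu$, almost sure consensus is undecidable.

**Proof:** See Appendix C.

Part (ii) shows that the result does not come from nonuniqueness of Filippov solutions, or from the order of the quantifiers in Definition 1.

The network has two anchors, which can avoid consensus only by staying at two jumps. A group of agents between the anchors evaluates a function of the times spent in the different graphs. That function takes a negative value exactly when a given Diophantine equation is solvable. A negative value pulls a test agent off its jump, and the test agent then pulls an anchor off. A pair of monitor agents prevents the anchors from using the freedom in (2) to disturb the computation.

**Corollary 1.** Let $g$ have exactly one jump and satisfy Assumption 3, as in Example 1, and fix any $\mu$. Given a rational family $\mathcal F$ and a rational initial value, it is undecidable whether almost surely all solutions from that value reach consensus.

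**Proof:** See Appendix C.5.

## 4 Applications to blinking models

In the generalized blinking model of Liu, Lu, & Chen (2013), each directed link has a fixed weight and is switched on independently of the others. For this model the classical criterion survives any finite number of jumps.

**Corollary 2.** Suppose that either

(a) the links are switched on independently, or

(b) every graph in $\mathcal F$ is a disjoint union of strongly connected graphs, as undirected graphs are.

Then $\mathcal F$ achieves consensus almost surely if and only if the union graph has a spanning tree.

**Proof:** Necessity was noted above. In case (a), the union graph itself belongs to $\mathcal F$. Consider a stalled solution along that single letter. By Lemma 2(a), the only source component is at both $m$ and $M$, so $m=M$. Lemma 3 gives consensus.

In case (b), the conclusion of Lemma 2(b) follows from Lemma 2(a) without continuity. Continuity enters the proof of Theorem 1(i) only through Lemma 2(b), so that proof applies. $\square$

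The hard instances in Theorems 2 and 3 thus need both directed links and dependence between links.

## 5 Conclusion

For rational piecewise affine protocols under i.i.d. switching, the number of jumps decides whether a computable consensus criterion exists. With at most one jump we have given the criterion and determined its complexity. With two or more jumps there is none, for any law of the durations.

Three questions remain. The networks in Theorem 3 are large, and we do not know the least number of agents or graphs needed. We do not know whether the local affinity in Assumption 3 can be dropped. Finally, Theorem 3(ii) uses a particular initial value, so it does not settle the decidability of consensus from Lebesgue-almost every initial value.

## Appendix A. Proof of Theorem 1

*Sufficiency.* Fix $m<M$. By Lemma 3, it suffices to find a word with no $(m,M)$-stalled solution. At most one of $m,M$ is a jump. After reflection if necessary, $g$ is continuous at $m$.

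Let $W_0$ consist of $n$ rounds, each listing all graphs of $\mathcal F$. In a stalled solution, the set of agents at $m$ is nonempty. By Lemma 2(b), it cannot grow from one switching time to the next. It is therefore unchanged during some round, and so it is closed in every graph. Hence it contains $\mathcal R$. By Lemma 1, the roots stay at $m$ from then on, in any continuation of $W_0$.

(i) The same argument puts the roots at $M$, a contradiction.

(iii) At the end of $W_0$, the set of agents at $M$ is contained in $V\setminus\mathcal R$. Append the graphs of a composition that empties $V\setminus\mathcal R$. By Lemma 2(a), no agent is at $M$ at the end, a contradiction.

(ii) Suppose that every stalled solution along a word $W$ ends with its agents at $M$ inside a set $S\subseteq V\setminus\mathcal R$. This holds for $W_0$ and $S=V\setminus\mathcal R$. If $S\neq\emptyset$, choose $L$ with $\Psi_L(S)\ne S$.

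By compactness, there is $\delta>0$ such that all agents outside $S$ end at most at $M-\delta$. Speeds are bounded and there is no dwell time. So we can append $L$ for a duration too short for those agents to reach $M$. The new final set $S'$ of agents at $M$ lies in $S$, and Lemma 2(a) gives
$$
S'=\Psi_L(S')\subseteq\Psi_L(S)\subsetneq S .
$$
After at most $n$ such steps the containing set is empty, and no stalled solution remains.

*Necessity.* Translate $x$ and $g$ so that the jump is at $0$ and $G(0)=[0,h]$.

**Lemma 4.** For each $\tau>0$ there is $\epsilon>0$ with the following property. Let $x\ge-\epsilon$ be a solution on $[0,T]$ for a graph in $\mathcal F$. Let $i_0\to\dots\to i_l$ be a path with $\gamma_{i_0}\ge h$ almost everywhere. If $T\ge\tau$, or if all agents on the path start at nonnegative values, then $x_{i_l}(T)\ge0$.

**Proof:** Let $w$ be the least positive weight and $d$ the largest diagonal entry in $\mathcal F$. Put $h_j=(w/2d)^jh$. Choose $\epsilon\le wh_n\tau/(2n)$ so small that $\gamma\ge-wh_n/(2d)$ whenever $\gamma\in G(s)$ and $s\ge-\epsilon$.

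Suppose $\gamma_{i_{j-1}}\ge h_{j-1}$ almost everywhere from some time on, and write $i=i_j$. From that time, the input $I=\sum_kw_{ik}\gamma_k$ is at least $wh_{j-1}/2$. While $x_i<0$ we have $\gamma_i<0$, so $\dot x_i\ge wh_n/2$. Thus $x_i$ becomes nonnegative within time $\tau/n$ and stays so. No waiting is needed if it is already nonnegative.

Afterwards, at almost every time, either $x_i>0$ and $\gamma_i\ge h$, or $x_i=\dot x_i=0$ and $\gamma_i=I/l_{ii}\ge h_j$. Induction along the path proves the lemma. $\square$

If the condition in (ii) fails for a set $S$, put $S_k=S$ for all $k$, and take $\tau=1$. If the condition in (iii) fails, put $S_0=V\setminus\mathcal R$ and $S_{k+1}=\Phi_{L^k}(S_k)$, and let $\tau$ be the dwell time. In both cases every $S_k$ is nonempty.

Start with $x=0$ on $S_0$ and $x=-\epsilon$ elsewhere. Suppose $x(t_k)=0$ on $S_k$. On $[t_k,t_{k+1}]$, hold every source component contained in $S_k$ at $0$, with $\gamma=h$. Let the other agents follow any solution of their equations with these inputs. This solves (2), and Lemmas 1 and 4 give $x(t_{k+1})=0$ on $S_{k+1}$.

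The roots stay at $-\epsilon$. So, almost surely, this solution does not reach consensus. $\square$

## Appendix B. Proof of Theorem 2

A spanning tree in the union graph can be detected in polynomial time. For (ii), start from $S=V\setminus\mathcal R$, and replace $S$ by $\Psi_L(S)$ whenever this is smaller. By monotonicity, the process stops at the largest common fixed set, after at most $n$ replacements.

For (iii), guess the composition one map at a time, storing only the current set. This uses nondeterministic polynomial space, so the problem is in PSPACE by Savitch's theorem.

For hardness, we use the theorem of Kozen (1977): it is PSPACE-complete to decide whether given deterministic finite automata accept a common string. Let $Q$ be the disjoint union of their state sets, and $\delta$ the transition function. For a string $w$, put
$$
N_w=\{s\in Q:\delta(s,w)\text{ is not accepting}\}.
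$$
All automata accept $w$ exactly when $N_w$ contains no initial state.

Take vertices $o,a,u$, and $s,s'$ for each $s\in Q$. Use the following graphs, with unit weights.

- *Load:* $o\to s$ for accepting $s$, and $a\to s$ for the other $s$.
- *Symbol $c$*, one for each input symbol: $\delta(s,c)\to s'$ for all $s$.
- *Copy:* $s'\to s$ for all $s$.
- *Test:* $s\to u$ for every initial state $s$.
- *Exchange:* $a\leftrightarrow u$.

Under $\Phi_L$, a vertex with no incoming edge keeps its membership in $S$. In the first four kinds of graph, any other vertex is in $\Phi_L(S)$ exactly when one of its in-neighbors is in $S$. Exchange keeps $a$ and $u$ if both are in $S$, and otherwise removes both. No edge enters $o$, so $\mathcal R=\{o\}$ if the union has a spanning tree.

Suppose all automata accept $w$, and start from $S=V\setminus\{o\}$. Apply Load. Then apply Symbol $c$ and Copy for the symbols $c$ of $w$, from last to first. This gives $S\cap Q=N_w$. Test removes $u$, Exchange removes $a$, Load removes $Q$, and any Symbol graph removes the primed vertices. The result is empty.

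The vertices unreachable from $o$ in the union form a closed set, which every $\Phi_L$ retains. That set is therefore empty, and the union has a spanning tree. Theorem 1(iii) gives consensus.

Suppose instead that there is no common string. Consider the following property of $S$: it contains $a$, $u$, some $N_w$, and the primed copy of some $N_{w'}$. The set $V\setminus\{o\}$ has this property. Each of the five kinds of graph preserves it; for Test, this is because every $N_w$ contains an initial state. Hence no composition empties $V\setminus\{o\}$, and consensus fails. $\square$

## Appendix C. Proof of Theorem 3

By the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1993), there is an integer polynomial $P(\alpha,X_1,\dots,X_d)$ such that
$$
\mathcal H=\{\alpha\in\mathbb N:P(\alpha,\cdot)\text{ has a zero in }\mathbb Z^d\}
$$
is not recursive. We fix $\alpha$ and write $P$ for $P(\alpha,\cdot)$. Let $\ell\ge1$ bound its degree for all $\alpha$.

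### C.1 An arithmetic lemma

**Lemma 5.** There are $N,q$ depending only on $d,\ell$ with the following property. From $P$ one can compute a rational vector $b\in[-1,1]^N$ and rational $N\times N$ matrices $H^1,\dots,H^q$, with positive entries and row sums less than $1$. There is a function $Z:\mathbb R^q\to\mathbb R^N$ with $Z(0)=b$ and $\partial_kZ=H^kZ$, such that:

(a) if $P$ has no integer zero, then $Z_1\ge0$ everywhere;

(b) if $P$ has an integer zero, then for every $h>0$, $Z_1$ is negative at some point of $(h\mathbb N)^q$.

**Proof:** For $y=(y_0,\dots,y_d)$, define the polynomial
$$
Q(y)=\big[y_0^\ell P(y_1/y_0,\dots,y_d/y_0)\big]^2+(y_0-3)^2 .
$$
Compute an integer $c$ such that $\|\nabla Q(y')\|\le\beta(y):=c(1+\|y\|^2)^\ell$ whenever $\|y'-y\|_\infty\le2$. Put
$$
\Sigma(y)=\sum_{j=0}^d\sin^2y_j,\qquad f=Q+2\beta^2\Sigma-\tfrac12 .
$$
If $P(X)=0$ with $X\in\mathbb Z^d$, then $f(\pi,\pi X)=(\pi-3)^2-\frac12<0$.

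If $P$ has no integer zero, then $Q\ge1$ on $\pi\mathbb Z^{d+1}$, as one sees by separating $y_0=\pi$ from $y_0\ne\pi$. A nearest point $\bar y$ of this lattice to $y$ satisfies $\|y-\bar y\|_\infty\le2$ and $\|y-\bar y\|\le2\sqrt{\Sigma(y)}$. Hence
$$
Q(y)\ge1-2\beta\sqrt\Sigma\ge\tfrac12-2\beta^2\Sigma,
$$
and $f\ge0$ everywhere.

Let $\mathcal W$ be the span over $\mathbb Q(\sqrt2)$ of the monomials of degree at most $4\ell$ and their products with $\cos2y_j$ or $\sin2y_j$, $0\le j\le d$. It is finite-dimensional, contains $f$, and is closed under differentiation. For $\varphi\in\mathcal W$, let $\bar\varphi$ be obtained by replacing $\sqrt2$ with $-\sqrt2$ in the coefficients. Note that $\bar f=f$.

Set $q=2d+3$. For $(\theta,s,s')\in\mathbb R\times\mathbb R^{d+1}\times\mathbb R^{d+1}$, define
$$
\varphi^\sharp(\theta,s,s')=e^{\sqrt2\theta}\varphi(s-\sqrt2s')+e^{-\sqrt2\theta}\bar\varphi(s+\sqrt2s').
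$$
This map is $\mathbb Q$-linear, $\varphi^\sharp(0)$ is rational, and
$$
\partial_\theta\varphi^\sharp=(\sqrt2\varphi)^\sharp,\qquad
\partial_{s_j}\varphi^\sharp=(\partial_j\varphi)^\sharp,\qquad
\partial_{s'_j}\varphi^\sharp=(-\sqrt2\,\partial_j\varphi)^\sharp .
$$
Apply $\sharp$ to the list consisting of $f$ followed by a fixed $\mathbb Q$-basis of $\mathcal W$. The resulting vector function $Z$ has $Z(0)$ rational and satisfies $\partial_kZ=A^kZ$, with computable rational matrices $A^k$.

Its first component $f^\sharp$ satisfies (a). For (b), the points $s-\sqrt2s'$ with $s,s'\in(h\mathbb N)^{d+1}$ are dense in $\mathbb R^{d+1}$. Choose one at which $f<0$, and then take $\theta\in h\mathbb N$ large.

Finally we use the standard doubling trick. Write $A^k=A^k_+-A^k_-$ with positive rational matrices. Replace $Z$ by $(Z,-Z)$ and $A^k$ by
$$
\begin{pmatrix}A^k_+&A^k_-\\A^k_-&A^k_+\end{pmatrix}.
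$$
Replacing $Z(t)$ by $\kappa Z(\kappa t)$, for a small rational $\kappa>0$, gives the required bounds and preserves (a) and (b). $\square$

We will use the identity $e^{sH^k}Z(t)=Z(t+s\mathbf e_k)$, which follows from $\partial_kZ=H^kZ$.

### C.2 The network

For two jump points $m<M$, put
$$
Y(m,M)=g(M^+)-g(m^-),\qquad\rho(m,M)=\frac{g(M^-)-g(m^+)}{Y(m,M)}\in(0,1).
$$
Choose jump points $B<A$ that minimize this ratio, and let $\rho$ be the minimum. Let $r$ be the length of $G(B)$ divided by that of $G(A)$.

Adding a constant to $g$ does not change (1), and a positive rational factor can be absorbed in the weights. We may thus assume $G(A)=[\rho,1]$. The definitions of $\rho$ and $r$ then give $G(B)=[-r,-r\rho]$.

Choose a rational $\epsilon$ with $0<4\epsilon<\min\{\rho,1-\rho\}$, so small that the following holds for every pair of jumps $m<M$, with $Y=Y(m,M)$.

**(E)** The function $g$ maps an interval with right endpoint $M$ affinely onto $(g(M^-)-4\epsilon Y,\ g(M^-))$. It maps an interval with left endpoint $m$ affinely onto $(g(m^+),\ g(m^+)+4\epsilon Y)$.

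Put $\lambda=\rho-2\epsilon$. Let $1/\omega^+$ and $1/\nu^+$ be the slopes of $g$ just above and just below $A$. Let $1/\omega^-$ and $1/\nu^-$ be its slopes just below and just above $B$.

For each sign $\pm$, the network has an *anchor* $a^\pm$, a *monitor* $u^\pm$, a *tester* $v^\pm$, and agents $p_1^\pm,\dots,p_N^\pm$. For $0<\phi<1$, define the strict convex combinations
$$
R^+_\phi=\frac{(r+\phi)\gamma_{a^+}+(1-\phi)\gamma_{a^-}}{1+r},\qquad
R^-_\phi=\frac{r(1-\phi)\gamma_{a^+}+(1+r\phi)\gamma_{a^-}}{1+r}.
$$
They satisfy
$$
R^+_\phi-R^-_\phi=\phi(\gamma_{a^+}-\gamma_{a^-}),\qquad
R^+_\phi-R^+_\rho=(\phi-\rho)\frac{\gamma_{a^+}-\gamma_{a^-}}{1+r}.\tag{4}
$$

The *working graphs* $L_0,\dots,L_q$ are defined by the following equations. They hold for each sign, which we omit:
$$
\begin{aligned}
\dot x_a&=0,\\
\dot x_u&=\omega\,(R_\rho-\gamma_u),\\
\dot x_v&=\omega\,\big(\tfrac12R_{\rho+2\epsilon}+\tfrac12\gamma_{p_1}-\gamma_v\big),\\
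\dot x_{p_i}&=\nu\,(R_{\lambda+\epsilon b_i}-\gamma_{p_i})&&\text{in }L_0,\\
\dot x_{p_i}&=\nu\Big(\sum_jH^k_{ij}\gamma_{p_j}+\big(1-\sum_jH^k_{ij}\big)R_\lambda-\gamma_{p_i}\Big)&&\text{in }L_k,\ k\ge1 .
\end{aligned}\tag{5}
$$
The *exchange graph* $E$ consists of the complete graphs on the two triangles $\{a^\pm,u^\pm,v^\pm\}$, with weights $\omega^\pm$. It has no other edges.

Let $\mathcal F_\alpha=\{L_0,\dots,L_q,E\}$. Equations (5) have the form (2), with rational weights, and the edge sets do not depend on $\alpha$. In every working graph, the source components are exactly $\{a^+\}$ and $\{a^-\}$.

### C.3 If $P$ has no integer zero, consensus fails

Choose a rational $\eta\in(0,\epsilon/2]$ such that $g$ is affine on $(A,A+\omega^+\eta]$ and on $[B-r\omega^-\eta,B)$. Fix any switching signal. We construct a solution of the form
$$
x_{i^+}=A+\omega^+e_i,\qquad x_{i^-}=B-r\omega^-e_i\qquad(i=a,u,v),
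$$
$$
g(x_{p_i^+})=\lambda+\epsilon z_i,\qquad g(x_{p_i^-})=-r(\lambda+\epsilon z_i),
$$
with $0\le e_i\le\eta$, $e_a>0$ and $z\in[-1,\frac32]^N$. Initially $e_a=\eta$, $e_u=e_v=0$ and $z=0$. This initial value is rational.

We take $\gamma_{i^-}=-r\gamma_{i^+}$ for every pair of agents. This is consistent with the normalization of $g$. It gives $R^+_\phi=\phi(1+e_a)$ and $R^-_\phi=-rR^+_\phi$. By (E) and the choice of $\omega^\pm,\nu^\pm$, the equations for the two signs reduce to the same equations for $e$ and $z$. It suffices to solve those with sign $+$, for which we use only
$$
\phi\le R^+_\phi\le\phi+e_a .\tag{6}
$$

*The agents $p_i$.* Under $E$, $z$ is constant. With $H^0=0$, equations (5) give
$$
\dot z=-z+b+\zeta\quad\text{in }L_0,\qquad\dot z=(H^k-I)z+\zeta\quad\text{in }L_k,\ k\ge1,
$$
where $0\le\zeta_i\le\frac12(1-\sum_jH^k_{ij})$ by (6). The box $[-1,\frac32]^N$ is invariant, so these agents remain in the affine intervals of (E).

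Let $T_k(s,t)$ be the time spent in $L_k$ during $[s,t]$, and let $J(t)$ be the set of times up to $t$ spent in $L_0$. The transition matrices are nonnegative and $\zeta\ge0$. Variation of constants and Lemma 5(a) therefore give
$$
z_1(t)\ge\int_{J(t)}e^{-\sum_{k=0}^qT_k(s,t)}\,Z_1\big(T_1(s,t),\dots,T_q(s,t)\big)\,ds\ge0 .
$$

*The triangles.* In a working graph, $e_a$ is constant. For $i=u,v$ we have $\dot e_i=I_i-\gamma_{i^+}$, where
$$
I_u=R^+_\rho,\qquad I_v=\tfrac12R^+_{\rho+2\epsilon}+\tfrac12(\lambda+\epsilon z_1).
$$
By (6) and $0\le z_1\le\frac32$, both inputs lie in $[\rho,\rho+\epsilon]\subset[\rho,1)$. While $e_i>0$, we have $\gamma_{i^+}=1+e_i$, so $e_i$ decreases. If it reaches $0$, it stays there with $\gamma_{i^+}=I_i\in G(A)$.

Under $E$, take $\gamma_{i^+}=1+e_i$. Then $\dot e_i=\sum_{j\in\{a,u,v\}}(e_j-e_i)$, which preserves $0\le e_i\le\eta$ and $e_a>0$.

This constructs a solution with $x_{a^-}<B<A<x_{a^+}$ at all times.

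*Uniqueness.* We argue one switching interval at a time. In a working graph, the anchors are constant at continuity points of $g$, so their outputs are determined. The equations for the $p_i^\pm$ are affine near the constructed trajectory, so their solution is unique. Each monitor and tester then obeys a scalar inclusion $\dot x\in\omega(I(t)-G(x))$ with a given input. Its solution is unique because $G$ is monotone.

Under $E$, let $x,x'$ be two solutions on a triangle with the same initial value. Their difference has sum zero, so
$$
\tfrac12\tfrac d{dt}\|x-x'\|^2=-3\omega\sum_i(x_i-x_i')(\gamma_i-\gamma_i')\le0 .
$$
This proves Theorem 3(ii).

### C.4 If $P$ has an integer zero, consensus holds

Fix $m<M$ and a positive $\tau\in\operatorname{supp}\mu$. Consider words
$$
W=L_0^{\,n_0}L_1^{\,n_1}\cdots L_q^{\,n_q}\,E\,L_0,\qquad n_0\ge1,
$$
read from left to right, with exponents denoting repetition and every letter lasting $\tau$. Let $T$ be the time at which $E$ begins, and let $x$ be an $(m,M)$-stalled solution along $W$.

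*Step 1: the anchors are constant.* By Lemma 2(a), during each working letter one anchor is at $M$ and the other at $m$. This is true in particular at the end of $E$. Applying Lemma 2(a) to $E$ shows that each triangle is constant throughout $E$, at the value of its anchor. So the anchors are constant along $W$, and
$$
x_{u^\pm}(T)=x_{v^\pm}(T)=x_{a^\pm}.\tag{7}
$$

In Steps 2–5 we choose the exponents so as to exclude $x_{a^+}=M$, $x_{a^-}=m$. Assume this orientation.

*Step 2: both $m$ and $M$ are jumps.* Every working graph has the edge $a^-\to u^+$. By (7) and Lemma 2(b), $g$ cannot be continuous at $M$. The edge $a^+\to u^-$ gives the same conclusion at $m$. Thus, unless both are jumps, any exponents will do. From now on write $Y=Y(m,M)$.

*Step 3: the monitors fix the outputs of the anchors.* On $[0,T]$, put
$$
D=\frac{M-x_{u^+}}{\omega^+}+\frac{x_{u^-}-m}{\omega^-}\ge0 .
$$
By (3), (4) and (5), for some constant $C'$,
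$$
\begin{aligned}
\dot D&=\gamma_{u^+}-\gamma_{u^-}-\rho(\gamma_{a^+}-\gamma_{a^-})\\
&\ge-C'D+\rho(m,M)Y-\rho(\gamma_{a^+}-\gamma_{a^-})\ \ge\ -C'D .
\end{aligned}
$$
The last inequality uses the minimality of $\rho$ and $\gamma_{a^+}-\gamma_{a^-}\le Y$. Since $D(T)=0$ by (7), it follows that $D\equiv0$ on $[0,T]$.

Now $\dot D=0$, so equality holds almost everywhere in the chain
$$
\gamma_{u^+}-\gamma_{u^-}\ \ge\ g(M^-)-g(m^+)\ \ge\ \rho Y\ \ge\ \rho(\gamma_{a^+}-\gamma_{a^-}).
$$
Hence $\gamma_{u^+}=g(M^-)$ and $\gamma_{a^+}-\gamma_{a^-}=Y$. Since $\dot x_{u^+}=0$, we also have $R^+_\rho=g(M^-)$. With $\chi=Y/(1+r)$, equation (4) gives
$$
R^+_\phi=g(M^-)+(\phi-\rho)\chi\qquad\text{almost everywhere on }[0,T].\tag{8}
$$

*Step 4: the computation.* Let $\sigma$ be the slope of $g$ just below $M$. On the interval next to $M$ in (E), use coordinates $z_i$ defined by
$$
g(x_{p_i^+})=g(M^-)+\epsilon\chi(z_i-2).
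$$
The range $|z_i|\le\frac32$ lies inside this interval.

By (8), in $L_0$ each $p_i^+$ obeys a scalar inclusion with constant input, whose only equilibrium is $z_i=b_i$. Outside any neighborhood of that point, the velocity points towards it and is bounded away from zero. So $z(n_0\tau)\to b$ as $n_0\to\infty$, uniformly over initial values in $[m,M]$.

In $L_k$, $k\ge1$, equations (5) and (8) give $\dot z=\sigma\nu^+(H^k-I)z$. This flow does not increase $\|z\|_\infty$, so the coordinates remain valid when $n_0$ is large.

Put $h=\sigma\nu^+\tau$. By Lemma 5(b), choose $n_1,\dots,n_q$ with $Z_1(hn_1,\dots,hn_q)<0$. Then
$$
z_1(T)\longrightarrow e^{-h(n_1+\dots+n_q)}Z_1(hn_1,\dots,hn_q)<0\qquad(n_0\to\infty),
$$
uniformly over the stalled solutions under consideration. Fix $n_0$ so large that $z_1(T)<0$ for all of them.

*Step 5: the tester leaves the jump.* By (5), (8) and (3), just before $T$,
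$$
\frac{\dot x_{v^+}}{\omega^+}=g(M^-)+\tfrac12\epsilon\chi z_1-\gamma_{v^+}\le\tfrac12\epsilon\chi z_1+C(M-x_{v^+}).
$$
By (7), the right side tends to a negative number as $t\uparrow T$. So $x_{v^+}$ is strictly decreasing just before $T$. This contradicts $x_{v^+}\le M=x_{v^+}(T)$.

We have found a word $W^+$ that carries no stalled solution with $x_{a^+}=M$. About $g$, Steps 2–5 used only Assumption 1, the inequality $\rho(m,M)\ge\rho$ for all pairs of jumps, and (E). All three are invariant under reflection. The same argument therefore gives a word $W^-$ that carries no stalled solution with $x_{a^+}=m$.

By Step 1, $x_{a^+}$ is constant, at $m$ or at $M$, along any stalled solution of $W^+W^-$. So that word carries no stalled solution. Lemma 3 now proves Theorem 3(i). $\square$

### C.5 Proof of Corollary 1

Let $A$ be the jump, and let $B<A$ be a rational point of the adjacent affine piece. Normalize $g$ so that $G(A)=[\rho,1]$ and $g(B)=-r$, with rational $0<\rho<1$ and $r>0$. Choose $\epsilon$ as before, requiring only the first half of (E), with $M=A$ and $Y=1+r$.

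Use the network of C.2 without $u^-$, $v^-$ and the $p_i^-$. Give $a^-$ the initial value $B$, and give the other agents their initial values from C.3. No edge enters $a^-$, so it stays at $B$, which is the minimum of the states.

Suppose $P$ has no integer zero. When $\gamma_{a^+}=1+e_a$, we have
$$
R^+_\phi=\phi+e_a\frac{r+\phi}{1+r},
$$
so (6) holds. The argument of C.3 for the sign $+$ shows that consensus fails.

Suppose $P$ has an integer zero. By Lemma 3, it suffices, for each $M>B$, to find a word with no $(B,M)$-stalled solution satisfying $x_{a^-}\equiv B$. Steps 1 and 2, applied to the sign $+$, give $x_{a^+}\equiv M=A$.

In Step 3, use $D=(A-x_{u^+})/\omega^+$. Then
$$
\dot D\ge-C'D+\rho-R^+_\rho ,
$$
and $R^+_\rho\le\rho$, with equality only when $\gamma_{a^+}=1$. Thus $D(T)=0$ forces $\gamma_{a^+}=1$ almost everywhere on $[0,T]$. This gives (8) with $\chi=1$, and Steps 4 and 5 are unchanged.

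Almost sure consensus from the prescribed initial value therefore holds exactly when $\alpha\in\mathcal H$. $\square$
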